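\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Imp}{\Rightarrow}
\newcommand{\DFNL}{\mathsf{DFNL}}
\newcommand{\BFNL}{\mathsf{BFNL}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Direct Proof of PSPACE-Hardness for $\BFNL^*$ and for the Consequence Relation of $\DFNL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of PSPACE-Hardness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lin and Ma showed that provability in Boolean Nonassociative Lambek Calculus with empty antecedents ($\BFNL^*$) is PSPACE-hard, and that so is derivability in Distributive Full Nonassociative Lambek Calculus ($\DFNL$) from a finite set of assumptions given in the input. We obtain both results from one short encoding of quantified Boolean formulae. A true formula yields a derivation, and a false one yields a countermodel over a free commutative monoid. No modal logic, completeness theorem or subformula property is needed. The same proof covers the extensions with exchange, the unit and modalities. A variation of it shows that derivability from assumptions is EXPTIME-hard, with or without the unit.
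\end{abstract}

\section{Introduction and Preliminaries}

Lambek's nonassociative calculus \cite{Lam61} is the logic of a product and its two residuals. Adding distributive lattice connectives gives $\DFNL$, and adding Boolean connectives gives $\BFNL$. Both have decidable consequence relations \cite{BF09}. Relational semantics for the Boolean calculus and its connection with modal logic are studied in \cite{KF14,Bus21}.

Lin and Ma \cite{LM14} showed that provability in $\BFNL^*$ and the consequence relation of $\DFNL$ are PSPACE-hard. They also report an unpublished proof of the second result by Buszkowski. Their argument starts from Ladner's reduction of quantified Boolean formulae to the modal logic $\mathsf K$ \cite{Lad77}. It embeds $\mathsf K$ into $\BFNL^*$, using Kripke completeness. It then removes the negation and the bounds by two more reductions, each based on a subformula theorem. Later, Shkatov and Van Alten \cite{SvA19} proved that the consequence relation of $\DFNL$ with bounds is EXPTIME-complete. Their lower bound passes through a tiling game, a logic with the universal modality, and distributive lattices with an operator. P{\l}aczek \cite{Pla24} extended the upper bound to $\BFNL$, and listed the lower bound in the presence of the unit as open.

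We prove the two results of Lin and Ma directly from quantified Boolean formulae. A partial truth assignment is stored in the antecedent of a sequent, and the right rule for division extends it by one literal. Each quantifier is described by a single sequent. In $\DFNL$ these sequents are taken as assumptions, and in $\BFNL$ a substitution turns them into theorems.

Several ingredients are familiar. Naming the stages of a quantified formula by new letters goes back to Statman \cite{Sta79}. Additive connectives simulate quantifiers in \cite{LMSS92,HT11}. Deriving in a weak logic and refuting in a model of a strong one is the pattern of Ladner's proof \cite{Lad77}, and the powerset models used below are standard.

The rest of this section recalls the calculi and their models. Section 2 treats $\BFNL^*$, and Section 3 treats $\DFNL$ with assumptions. Section 4 contains the variants and the EXPTIME bound.

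A \emph{quantified Boolean formula} (QBF) is an expression $Q_1x_1\ldots Q_nx_n\,\psi$, where $Q_i\in\{\forall,\exists\}$ and $\psi$ is built by $\wedge$ and $\vee$ from the literals $x_i,\bar x_i$ ($1\le i\le n$). Sections 2 and 3 quote only the following result.

\begin{thm}[Stockmeyer and Meyer \cite{SM73}]\label{thm:qbf}
The set of true QBFs is PSPACE-complete under polynomial-time many-one reductions.
\end{thm}

Formulae of $\DFNL$ are built from propositional letters by $\cdot,\backslash,/,\wedge,\vee$. Formula trees are built from formulae by a binary operation $\circ$, and $\Gamma[\Delta]$ is a tree with a marked subtree $\Delta$. A sequent $\Gamma\Imp A$ consists of a tree and a formula. The axioms and rules are:
\[
(\mathrm{Id})\ A\Imp A\qquad
(\mathrm D)\ A\wedge(B\vee C)\Imp(A\wedge B)\vee(A\wedge C)
\]
\[
(\backslash\mathrm L)\ \frac{\Delta\Imp A\quad\Gamma[B]\Imp C}{\Gamma[\Delta\circ(A\backslash B)]\Imp C}\qquad
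(\backslash\mathrm R)\ \frac{A\circ\Gamma\Imp B}{\Gamma\Imp A\backslash B}
\]
\[
(/\mathrm L)\ \frac{\Gamma[A]\Imp C\quad\Delta\Imp B}{\Gamma[(A/B)\circ\Delta]\Imp C}\qquad
(/\mathrm R)\ \frac{\Gamma\circ B\Imp A}{\Gamma\Imp A/B}
\]
\[
(\cdot\mathrm L)\ \frac{\Gamma[A\circ B]\Imp C}{\Gamma[A\cdot B]\Imp C}\quad
(\cdot\mathrm R)\ \frac{\Gamma\Imp A\quad\Delta\Imp B}{\Gamma\circ\Delta\Imp A\cdot B}\quad
(\mathrm{Cut})\ \frac{\Delta\Imp A\quad\Gamma[A]\Imp B}{\Gamma[\Delta]\Imp B}
\]
\[
(\wedge\mathrm L)\ \frac{\Gamma[A_i]\Imp B}{\Gamma[A_1\wedge A_2]\Imp B}\qquad
(\wedge\mathrm R)\ \frac{\Gamma\Imp A\quad\Gamma\Imp B}{\Gamma\Imp A\wedge B}
\]
\[
(\vee\mathrm L)\ \frac{\Gamma[A_1]\Imp B\quad\Gamma[A_2]\Imp B}{\Gamma[A_1\vee A_2]\Imp B}\qquad
(\vee\mathrm R)\ \frac{\Gamma\Imp A_i}{\Gamma\Imp A_1\vee A_2}
\]
$\BFNL$ has in addition $\bot,\top,\neg$ and the axioms
\[
(\bot)\ \Gamma[\bot]\Imp A\quad\ (\top)\ \Gamma\Imp\top\quad\
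(\neg1)\ A\wedge\neg A\Imp\bot\quad\ (\neg2)\ \top\Imp A\vee\neg A.
\]
The systems $\DFNL^*$ and $\BFNL^*$ also allow the empty tree, which is neutral for $\circ$. We write $\Phi\vdash_S\Gamma\Imp A$ if the sequent is derivable in $S$ with the members of $\Phi$ as extra axioms, not closed under substitution. The \emph{consequence problem} of $S$, or decision problem in $S(\Phi)$, asks whether this holds. Its input is the sequent together with a finite set $\Phi$ of sequents of the form $B\Imp C$.

We need one Boolean fact:
\begin{equation}\label{eq:bool}
\text{if }\vdash_{\BFNL}A\wedge B\Imp C,\text{ then }\vdash_{\BFNL}A\Imp\neg B\vee C.
\end{equation}
Indeed, $A\Imp A\wedge(B\vee\neg B)$ follows from $(\top)$ and $(\neg2)$. Then (D) gives $A\Imp(A\wedge B)\vee(A\wedge\neg B)$, and each disjunct entails $\neg B\vee C$.

A \emph{model} is a set $M$ with a binary operation and a two-sided unit $1$, together with a map $V$ from letters to subsets of $M$. We extend $V$ by reading $\wedge,\vee,\neg,\bot,\top$ as intersection, union, complement, $\emptyset$ and $M$, and by
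\begin{align*}
V(A\cdot B)&=\{uw\mid u\in V(A),\ w\in V(B)\},\\
V(A/B)&=\{u\mid uw\in V(A)\text{ for all }w\in V(B)\},\\
V(B\backslash A)&=\{u\mid wu\in V(A)\text{ for all }w\in V(B)\}.
\end{align*}
In trees, $\circ$ is read as $\cdot$ and the empty tree as $\{1\}$. A sequent $\Gamma\Imp A$ is \emph{true} in the model if $V(\Gamma)\subseteq V(A)$.

\begin{thm}[Soundness]\label{thm:sound}
Let $S$ be one of the four systems above. If $\Phi\vdash_S\Gamma\Imp A$, then $\Gamma\Imp A$ is true in every model in which all members of $\Phi$ are true.
\end{thm}
\begin{proof}
Use induction on the derivation. The product of sets has unit $\{1\}$ and preserves arbitrary unions in each argument. Hence $V(\Gamma[\Delta])$, as a function of $V(\Delta)$, is monotone and preserves unions, including the empty one. This gives (Cut), $(\wedge\mathrm L)$, $(\vee\mathrm L)$ and $(\bot)$. The rules for product and divisions follow from monotonicity and the three displayed clauses. The remaining cases are Boolean laws for sets.\qed
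\end{proof}

\section{PSPACE-Hardness of Provability in $\BFNL^*$}

Fix a QBF $F=Q_1x_1\ldots Q_nx_n\,\psi$ and put $L_i=\{x_i,\bar x_i\}$. Let $M$ be the free commutative monoid on the $2n$ literals. A monomial $\ell_1\cdots\ell_i$ with $\ell_j\in L_j$ for all $j\le i$ is called an \emph{$i$-assignment}; it assigns values to $x_1,\ldots,x_i$ by making its factors true. Let $W_i$ be the set of $i$-assignments under which $Q_{i+1}x_{i+1}\ldots Q_nx_n\,\psi$ is true. Thus $F$ is true iff $1\in W_0$.

If $\ell\in L_i$ and $u\ell$ is an $i$-assignment, then $u$ is an $(i-1)$-assignment, by unique factorization. So the meaning of $Q_i$ gives
\begin{equation}\label{eq:win}
W_{i-1}=\{u\in M\mid (Q_i\,\ell\in L_i)\ u\ell\in W_i\}\qquad(1\le i\le n).
\end{equation}

Regard the literals as $2n$ distinct propositional letters, take one more letter $s$, and put $v_i=x_i\vee\bar x_i$. For $\ell\in L_i$ let
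\[
\ell^\dag=s\cdot v_1\cdots v_{i-1}\cdot\ell\cdot v_{i+1}\cdots v_n,
\]
bracketed to the left. Let $\psi^\dag$ be $\psi$ with each literal $\ell$ replaced by $\ell^\dag$. Define $A_n=\psi^\dag$ and
\[
A_{i-1}=\begin{cases}
A_i/v_i&\text{if }Q_i=\forall,\\[2pt]
\neg\bigl((\neg A_i)/v_i\bigr)\vee\bigl((\bot/x_i)\vee(\bot/\bar x_i)\bigr)&\text{if }Q_i=\exists.
\end{cases}
\]
The reduction maps $F$ to the sequent $s\Imp A_0$. Since $A_i$ is used only once in $A_{i-1}$, this sequent has $O(n|\psi|)$ symbols and is computable in polynomial time.

Let $\mathfrak M_F$ be the model on $M$ with $V(s)=\{1\}$ and $V(\ell)=\{\ell\}$ for each literal $\ell$. The values of other letters do not matter in this section.

\begin{lem}\label{lem:truth}
In $\mathfrak M_F$ we have $V(A_i)=W_i$ for $0\le i\le n$.
\end{lem}
\begin{proof}
$V(\ell^\dag)$ is the set of $n$-assignments that make $\ell$ true. Taking intersections and unions, we get $V(\psi^\dag)=W_n$. Suppose $V(A_i)=W_i$ with $i\ge1$. Since $V(v_i)=L_i$,
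\begin{align*}
V(A_i/v_i)&=\{u\mid(\forall\ell\in L_i)\ u\ell\in W_i\},\\
V(\neg((\neg A_i)/v_i))&=\{u\mid(\exists\ell\in L_i)\ u\ell\in W_i\}.
\end{align*}
Also $V(\bot/\ell)=\emptyset$ for each literal $\ell$. Hence $V(A_{i-1})=W_{i-1}$ by \eqref{eq:win}.\qed
\end{proof}

Let $\star_i$ be $\wedge$ if $Q_i=\forall$, and $\vee$ if $Q_i=\exists$. For any formulae $B_0,\ldots,B_n$, let $\Phi(B_0,\ldots,B_n)$ consist of the sequents
\[
\psi^\dag\Imp B_n,\qquad (B_i/x_i)\star_i(B_i/\bar x_i)\Imp B_{i-1}\quad(1\le i\le n).
\]

\begin{lem}\label{lem:strategy}
If $F$ is true, then $s\Imp B_0$ is derivable from $\Phi(B_0,\ldots,B_n)$ by the axioms and rules of $\DFNL$.
\end{lem}
\begin{proof}
For an $i$-assignment $u=\ell_1\cdots\ell_i$ let $\Gamma_u=(\cdots(s\circ\ell_1)\circ\cdots)\circ\ell_i$. We derive $\Gamma_u\Imp B_i$ for all $u\in W_i$, by downward induction on $i$. The case $i=0$, $u=1$ is the lemma.

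Let $u\in W_n$. For each literal $\ell$ true under $u$, we get $\Gamma_u\Imp\ell^\dag$ by (Id), $(\vee\mathrm R)$ and $(\cdot\mathrm R)$. The rules $(\wedge\mathrm R)$ and $(\vee\mathrm R)$ extend this to every subformula of $\psi$ true under $u$. So $\Gamma_u\Imp\psi^\dag$, and (Cut) gives $\Gamma_u\Imp B_n$.

Let $u\in W_{i-1}$ and $\ell\in L_i$. If $u\ell\in W_i$, then $\Gamma_u\circ\ell\Imp B_i$ by the induction hypothesis, and so $\Gamma_u\Imp B_i/\ell$ by $(/\mathrm R)$. By \eqref{eq:win}, this happens for both $\ell$ if $Q_i=\forall$, and for at least one if $Q_i=\exists$. Thus $(\wedge\mathrm R)$ or $(\vee\mathrm R)$ gives $\Gamma_u\Imp(B_i/x_i)\star_i(B_i/\bar x_i)$, and (Cut) gives $\Gamma_u\Imp B_{i-1}$.\qed
\end{proof}

\begin{lem}\label{lem:provable}
Every sequent in $\Phi(A_0,\ldots,A_n)$ is provable in $\BFNL$.
\end{lem}
\begin{proof}
The sequent $\psi^\dag\Imp A_n$ is (Id). For the others, note that $(/\mathrm L)$ gives $(A_i/\ell)\circ\ell\Imp A_i$ for both $\ell\in L_i$.

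If $Q_i=\forall$, then $(\wedge\mathrm L)$ and $(\vee\mathrm L)$ give $((A_i/x_i)\wedge(A_i/\bar x_i))\circ v_i\Imp A_i$. Now apply $(/\mathrm R)$.

If $Q_i=\exists$, put $N=(\neg A_i)/v_i$ and let $\ell\in L_i$. From $\ell\Imp v_i$ we get $N\circ\ell\Imp\neg A_i$ by $(/\mathrm L)$. So $(\wedge\mathrm L)$, $(\wedge\mathrm R)$ and a cut with $(\neg1)$ give
\[
((A_i/\ell)\wedge N)\circ\ell\Imp\bot.
\]
By $(/\mathrm R)$ and $(\vee\mathrm R)$ we obtain $(A_i/\ell)\wedge N\Imp(\bot/x_i)\vee(\bot/\bar x_i)$, and \eqref{eq:bool} turns this into $A_i/\ell\Imp A_{i-1}$. This holds for both $\ell$, so $(\vee\mathrm L)$ finishes the proof.\qed
\end{proof}

\begin{thm}\label{thm:bfnl}
Provability in $\BFNL$ and in $\BFNL^*$ is PSPACE-hard. For $\BFNL^*$ this holds even for sequents with empty antecedent.
\end{thm}
\begin{proof}
If $F$ is true, then $s\Imp A_0$ is provable in both systems, by Lemmas \ref{lem:strategy} and \ref{lem:provable}. In $\BFNL^*$, the rule $(/\mathrm R)$ then gives ${}\Imp A_0/s$. Conversely, if either sequent is provable, then it is true in $\mathfrak M_F$ by Theorem \ref{thm:sound}. This means that $1\in V(A_0)$, so $F$ is true by Lemma \ref{lem:truth}. Now apply Theorem \ref{thm:qbf}.\qed
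\end{proof}

\begin{remark}
The obvious translation of $\exists$, namely $(A_i/x_i)\vee(A_i/\bar x_i)$, doubles the formula at each step. The De Morgan dual of the universal clause avoids this, but it follows from $A_i/\ell$ only up to the case $\bot/\ell$. We add that case as a disjunct, which costs nothing because it is empty in $\mathfrak M_F$. In contrast with Ladner's reduction, on which \cite{LM14} relies, no formula is needed to force a tree of assignments or to preserve truth values along its branches. The antecedent $\Gamma_u$ already records them.
\end{remark}

\section{PSPACE-Hardness of Derivability in $\DFNL(\Phi)$}

When assumptions are allowed, letters can take the place of the formulae $A_i$. Choose new letters $q_0,\ldots,q_n$ and put $\Phi_F=\Phi(q_0,\ldots,q_n)$. This set contains no $\neg$, $\bot$ or $\top$, and it is computable from $F$ in polynomial time.

\begin{thm}\label{thm:dfnl}
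The consequence problems of $\DFNL$ and $\DFNL^*$ are PSPACE-hard.
\end{thm}
\begin{proof}
If $F$ is true, then $\Phi_F\vdash s\Imp q_0$ in both systems, by Lemma \ref{lem:strategy}. For the converse, set $V(q_i)=W_i$ in $\mathfrak M_F$. The assumption $\psi^\dag\Imp q_n$ is true because $V(\psi^\dag)=W_n$. The other assumptions are true by \eqref{eq:win}, since $V(q_i/\ell)=\{u\mid u\ell\in W_i\}$. So if $\Phi_F\vdash s\Imp q_0$ in either system, Theorem \ref{thm:sound} gives $1\in W_0$, and $F$ is true. Now apply Theorem \ref{thm:qbf}.\qed
\end{proof}

This completes the proof of the two main results of \cite{LM14}.

\section{Variants of $\BFNL^*$ and $\DFNL$}

Lin and Ma also consider exchange, the constant $\mathbf 1$ and modalities. Exchange and the constant are governed by
\[
\frac{\Gamma[\Delta_1\circ\Delta_2]\Imp A}{\Gamma[\Delta_2\circ\Delta_1]\Imp A}\qquad\quad
{}\Imp\mathbf 1\qquad
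\frac{\Gamma[\Delta]\Imp A}{\Gamma[\mathbf 1\circ\Delta]\Imp A}\qquad
\frac{\Gamma[\Delta]\Imp A}{\Gamma[\Delta\circ\mathbf 1]\Imp A}.
\]
The modalities $\Diamond,\Box^\downarrow$ come with a unary tree operation $\langle-\rangle$ and the rules
\[
\frac{\Gamma[\langle A\rangle]\Imp B}{\Gamma[\Diamond A]\Imp B}\qquad
\frac{\Gamma\Imp A}{\langle\Gamma\rangle\Imp\Diamond A}\qquad
\frac{\Gamma[A]\Imp B}{\Gamma[\langle\Box^\downarrow A\rangle]\Imp B}\qquad
\frac{\langle\Gamma\rangle\Imp A}{\Gamma\Imp\Box^\downarrow A}.
\]
One may add any of the axioms $A\Imp\Diamond A$, $\Diamond\Diamond A\Imp\Diamond A$ and, if $\neg$ is present, $\Diamond A\Imp\neg\Diamond\neg\Diamond A$. By a \emph{variant} we mean one of our four systems extended with any combination, possibly empty, of these features and of the bounds $\bot,\top$ with their axioms.

\begin{thm}\label{thm:variants}
Provability is PSPACE-hard in every variant containing $\BFNL$. The consequence problem is PSPACE-hard in every variant.
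\end{thm}
\begin{proof}
Read $\mathbf 1$ as $\{1\}$, and $\Diamond$, $\Box^\downarrow$, $\langle-\rangle$ as the identity map on sets. Consider a model with a commutative operation. The new axioms are true in it, and the premise and conclusion of each new rule express the same inclusion. So Theorem \ref{thm:sound} holds for all variants over commutative models. Since $\mathfrak M_F$ is commutative, the proofs of Theorems \ref{thm:bfnl} and \ref{thm:dfnl} apply unchanged.\qed
\end{proof}

Finally, the argument of Section 3 can be run on the configurations of a machine in place of assignments. This recovers the lower bound of \cite{SvA19} for the consequence problem, and it includes the case with $\mathbf 1$ left open in \cite{Pla24}. A closely related result, with value restrictions in the role of divisions, is the EXPTIME-hardness of the description logic $\mathcal{FL}_0$ with general inclusion axioms \cite{BBL05}.

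\begin{thm}\label{thm:exp}
The consequence problem of every variant is EXPTIME-hard.
\end{thm}
\begin{proof}
Every language in EXPTIME is accepted by a one-tape alternating Turing machine in polynomial space \cite{CKS81}. Fix such a machine and an input. Write configurations in the usual way as strings $c\in\Sigma^m$, where $m\ge3$ is polynomial in the input length and $\Sigma$ consists of the tape symbols and the pairs (state, tape symbol). A pair is called accepting, existential or universal if its state is.

We may assume that every configuration $c$ has two successors $ca$ and $cb$, possibly equal, and that a halting configuration is its own successor. Successors are computed locally: for $d\in\{a,b\}$ there is $f_d\colon\Sigma^3\to\Sigma$ with $(cd)_j=f_d(c_{j-1},c_j,c_{j+1})$, indices taken modulo $m$. We use this equation to define $cd$ for all $c\in\Sigma^m$. Let $W\subseteq\Sigma^m$ be the least set that contains $c$ whenever
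\begin{itemize}
\item $c$ has an accepting symbol, or
\item $c$ has an existential symbol and at least one of $ca,cb$ is in $W$, or
\item $c$ has a universal symbol and both $ca,cb$ are in $W$.
\end{itemize}
The input is accepted iff the initial configuration belongs to $W$.

Take letters $a,b,q$ and $p_{j,\alpha}$ for $1\le j\le m$ and $\alpha\in\Sigma$. Let $\Phi$ consist of the following polynomially many sequents, where $j$ ranges over all positions:
\begin{align*}
(p_{j-1,\alpha}\wedge p_{j,\beta}\wedge p_{j+1,\gamma})\cdot d&\Imp p_{j,f_d(\alpha,\beta,\gamma)}&&(\alpha,\beta,\gamma\in\Sigma,\ d\in\{a,b\}),\\
p_{j,\alpha}&\Imp q&&(\alpha\text{ accepting}),\\
p_{j,\alpha}\wedge((q/a)\vee(q/b))&\Imp q&&(\alpha\text{ existential}),\\
p_{j,\alpha}\wedge((q/a)\wedge(q/b))&\Imp q&&(\alpha\text{ universal}).
\end{align*}
Put $C_c=\bigwedge_jp_{j,c_j}$. It suffices to show that $c\in W$ iff $\Phi\vdash C_c\Imp q$.

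By the $\wedge$-rules, $(\cdot\mathrm R)$ and (Cut), the first line gives $C_c\circ d\Imp C_{cd}$. Hence $C_{cd}\Imp q$ yields $C_c\Imp q/d$, by (Cut) and $(/\mathrm R)$. The other three lines now give $C_c\Imp q$ for every $c\in W$, by induction on the definition of $W$.

Conversely, take the disjoint union of $\Sigma^m$ and $\{a,b,1,\infty\}$ as the carrier of a model, with unit $1$. Let the product of $c\in\Sigma^m$ and $d\in\{a,b\}$, in either order, be the successor $cd$, and let all remaining products be $\infty$. This operation is commutative. Put $V(a)=\{a\}$, $V(b)=\{b\}$, $V(q)=W$ and $V(p_{j,\alpha})=\{c\in\Sigma^m\mid c_j=\alpha\}$. The first line of $\Phi$ is true by the definition of $cd$, and the others by the definition of $W$. Since $V(C_c)=\{c\}$, soundness shows that $\Phi\vdash C_c\Imp q$ implies $c\in W$.\qed
\end{proof}

\end{document}
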